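# Minimax and asymptotically optimal betting for a multi-armed bandit with arbitrary payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gambler faces $K$ slot machines with unknown odds. How much must she give up to learn where to play and what to stake? If an informed gambler expects to gain log-wealth $G$, we show that the worst-case answer has order $\min\{G,\sqrt{KG}\}$. Not knowing the number of rounds $T$ adds a term of order $\log\log T$, which cannot be avoided. The upper bound comes from an algorithm that we call Kelly-UCB++. It allows arbitrary bounded payoffs and several wagers per machine, and it never risks more than half of the initial wealth. Its regret on each fixed problem is also logarithmic in $T$, with a constant that we match by an almost-everywhere lower bound.

## 1 Introduction

Suppose a slot machine pays even money with probability $p$. Staking the fraction $2p-1$ of our wealth on every pull gives the largest possible growth rate, $\log 2-H(p)$, where $H$ is the binary entropy [Kelly, 1956]. When $p$ is unknown, learning the stake costs about $\frac12\log T$ in log-wealth over $T$ pulls.

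Ehlert [2017] considered $K$ such machines, or arms, and proposed the Kelly-UCB algorithm. Let $\mathcal R_T$ be its expected regret in log-wealth. When the best arm $i^*$ is unique, his Theorem 3.2 amounts to

$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le \frac12+\sum_{i\ne i^*}\frac{\Delta_i}{\mathrm{kl}_i}. \tag{1.1}$$

Here $\Delta_i$ is the gap in growth rates and $\mathrm{kl}_i=\mathrm{kl}(\max(p_i,1-p_i),\max(p_{i^*},1-p_{i^*}))$ is a Bernoulli divergence. The bound covers only even-money payoffs, gives no guarantee at a fixed horizon, and diverges as an inferior arm approaches the best one. Its key lemma is left without a written proof, and no matching lower bound is given.

Sandoval et al. [2026] studied general bounded payoffs in the context of sequential testing. They attain the best arm's growth rate with logarithmic regret. To our knowledge, neither the best constant in front of $\log T$ nor the minimax regret has been determined.

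We determine both. Suppose each arm offers $d+1$ wagers, each returning at most $B$ per unit staked, and let $G$ be the expected log-wealth gain of the informed gambler. One algorithm satisfies, for every problem and every $T$,

$$\mathcal R_T\le C\sqrt{(2+\log B)KG}+CKd\log\Big(1+\frac G{Kd}\Big)+2\log\log_2(8T), \tag{1.2}$$

together with the extension of (1.1) to all payoff distributions. Throughout, $C$ and $c$ denote positive universal constants. The leading term of (1.2) involves neither $d$ nor $\log T$, and returns may be zero. The bound appears to be new even for even-money machines. We prove that its first and last terms are necessary up to constant factors, and that the asymptotic constant is optimal almost everywhere.

For fixed stakes, simultaneous minimax and asymptotic optimality is due to Ménard and Garivier [2017] and Garivier et al. [2022], and we follow their plan for counting pulls. With variable stakes, the value of an arm is a nonlinear function of its distribution, losses are unbounded, and the stake must be learned. Our main new tools are a Lipschitz inequality for the square root of the growth rate (Lemma 2.1) and two distribution-free portfolio estimates with no $\log n$ overhead (Lemma 2.2).

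Section 2 develops these tools for one arm. Section 3 describes the algorithm, analyzes it, and proves the lower bounds.

## 2 Optimal betting for a single arm with arbitrary payoffs

### 2.1 Kelly bet for an arm with a known payoff distribution

Let $d\ge1$. A pull reveals a vector $X$ of gross returns, which lies in a known compact set $\mathcal X\subset[0,B]^{d+1}$. A bet is a point $b$ of the probability simplex $\mathcal S\subset\mathbb R^{d+1}$, and it multiplies our wealth by $b\cdot X$. We assume that we can hold cash: a known $b^\circ\in\mathcal S$ satisfies $b^\circ\cdot x=1$ on $\mathcal X$. These are the boundedness and cash assumptions of Sandoval et al. [2026]. Put

$$\beta=2+\log B.$$

Ehlert's setting, which we call the *coin model*, is $\mathcal X=\{(2,0),(0,2)\}$. There the signed fraction $f\in[-1,1]$ corresponds to $b=(\frac{1+f}2,\frac{1-f}2)$.

The law $P$ of $X$ may be any distribution on $\mathcal X$. We give the set of laws the weak topology, under which it is compact. The growth rate is

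$$g(P)=\max_{b\in\mathcal S}\mathbb E_P\log(b\cdot X)\in[0,\log B].$$

A maximizer exists by upper semicontinuity and is called a Kelly bet. Fix one with the fewest nonzero coordinates, call it $b_P$, and let $r(P)+1$ be the number of those coordinates. The Kuhn–Tucker conditions [Cover and Thomas, 2006, Theorem 16.2.1] state that

$$\mathbb E_P\frac{b\cdot X}{b_P\cdot X}\le1\quad\text{for all }b\in\mathcal S,\text{ with equality if }\operatorname{supp}b\subset\operatorname{supp}b_P. \tag{2.1}$$

**Lemma 2.1.** *The function $g$ is continuous, and for all laws $P,Q$,*

$$\mathbb E_P\big[\log^2(b_P\cdot X)\big]\le\beta g(P), \tag{2.2}$$

$$\big|\sqrt{g(P)}-\sqrt{g(Q)}\big|\le\sqrt{\beta\,\mathrm{KL}(P,Q)}. \tag{2.3}$$

*Proof.* Let $g_\epsilon(P)=\max_b\mathbb E_P\log((1-\epsilon)b\cdot X+\epsilon)$. The integrand is jointly continuous on the compact set $\mathcal S\times\mathcal X$, so $g_\epsilon$ is continuous. Since cash is available, $g+\log(1-\epsilon)\le g_\epsilon\le g$. Hence $g$ is continuous.

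For $y\le\log B$ we have $y^2\le\beta(y+e^{-y}-1)$. When $y\le0$ this follows from $e^{-y}\ge1-y+y^2/2$. When $y\ge0$, the expression

$$(2+y)(y+e^{-y}-1)-y^2=(2+y)e^{-y}+y-2$$

vanishes at $0$ and is nondecreasing. Substitute $y=\log(b_P\cdot X)$. Applying (2.1) to $b^\circ$ gives $\mathbb Ee^{-y}\le1$, which proves (2.2).

For (2.3), let $p,q$ be the densities of $P,Q$ with respect to $\nu=P+Q$. Put $v=\sqrt q-\sqrt p$, $u_s=\sqrt p+sv$, and

$$\phi(s)=\max_b\int\log(b\cdot x)\,u_s^2\,d\nu,\qquad 0\le s\le1.$$

The measure $u_s^2\nu$ has mass in $[\frac12,1]$. Normalizing it shows that $\phi$ is continuous, that $0\le\phi\le\beta$, and, by (2.2), that an optimal log-return $\ell_s$ satisfies $\int\ell_s^2u_s^2\,d\nu\le\beta\phi(s)$.

Let $s,s'\in[\epsilon,1-\epsilon]$, so that $|v|\le u_s/\epsilon$. Expanding $u_{s'}^2$ and using the Cauchy–Schwarz inequality in $L^2(\nu)$ gives

$$\phi(s')\ge\int\ell_su_{s'}^2\,d\nu\ge\phi(s)-2|s'-s|\sqrt{\beta\phi(s)}\,\|v\|-\beta\epsilon^{-2}(s'-s)^2.$$

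Thus $\phi$ is locally Lipschitz on $(0,1)$, and $|\phi'|\le2\sqrt{\beta\phi}\,\|v\|$ almost everywhere. Integrate the derivative of $\sqrt{\phi+\eta}$ and let $\eta\downarrow0$ to get $|\sqrt{\phi(1)}-\sqrt{\phi(0)}|\le\sqrt\beta\,\|v\|$. Finally, the squared Hellinger distance $\|v\|^2$ is at most $\mathrm{KL}(P,Q)$. ∎

### 2.2 Kelly bet for an arm with an unknown payoff distribution

Let $X_1,X_2,\dots$ be independent with law $P$, and define

$$L_n(b)=\sum_{s=1}^n\log\frac{b\cdot X_s}{b_P\cdot X_s},\qquad Z_n=\max_{b\in\mathcal S}L_n(b).$$

The function $L_n$ is concave and vanishes at $b_P$.

Given a prior on $\mathcal S$, the universal portfolio of Cover [1991] reweights it by $\prod_{s\le n}b\cdot X_s$ and bets the resulting mean on pull $n+1$. After $n$ pulls, its wealth divided by that of the Kelly bettor is the prior average of $e^{L_n}$. We use two priors.

The first, $\mu_*$, is the average over all nonempty faces of $\mathcal S$ of the Dirichlet$(\frac12,\dots,\frac12)$ law on that face. With this Dirichlet prior on $r+1$ assets, no constant bet beats the universal portfolio by more than a factor $2(n+1)^{r/2}$ on any sequence [Cover and Ordentlich, 1996]. Applying this to the face of $b_P$ gives

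$$-\log\int e^{L_n}d\mu_*\le\frac{r(P)}2\log(n+1)+(d+2)\log2. \tag{2.4}$$

The second prior is the uniform law $\mu$ on $\mathcal S$. Write $M_n=\int e^{L_n}d\mu$. The next lemma shows that hindsight is worth only $O(d)$. It also shows that the cost of learning between two times depends only on their ratio.

**Lemma 2.2.** *For every $P$ and $n\ge1$,*

$$\mathbb P(Z_n\ge z)\le e^{(6d-z)/5}\quad\text{for all }z. \tag{2.5}$$

*If $N\ge n$ is a bounded stopping time, possibly using independent randomness, then*

$$\mathbb E\log\frac{M_n}{M_N}\le d\log\frac{64\,\mathbb EN}{n}. \tag{2.6}$$

*Proof.* We combine the simplex-shrinking argument of Blum and Kalai [1999] with averaging against the optimum, a device from the Hellinger analysis of maximum likelihood [van de Geer, 1993].

For $b\in\mathcal S$, let $Y=b\cdot X/b_P\cdot X$, $h(b)=1-\mathbb E\sqrt Y$, and $\bar b=(b+b_P)/2$. By (2.1), $h\ge0$ and $\mathbb E(1-\sqrt Y)^2\le2h(b)$. For $u\ge0$,

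$$\frac2{1+u^2}=1+(1-u)+\frac{u(1-u)^2}{1+u^2}\le1+(1-u)+\frac{(1-u)^2}2.$$

Taking $u=\sqrt Y$ gives $\mathbb E[2/(1+Y)]\le1+2h(b)$. By independence,

$$\mathbb Ee^{L_n(b)/2}\le e^{-nh(b)},\qquad \mathbb Ee^{-L_n(\bar b)}\le e^{2nh(b)}. \tag{2.7}$$

Let $\Lambda=\int e^{-nh}d\mu$ and $d\pi=\Lambda^{-1}e^{-nh}d\mu$. By (2.7), both

$$V=\Lambda^{-1}\int e^{L_n/2}d\mu\quad\text{and}\quad V'=\int e^{-L_n(\bar b)-4nh(b)}\,d\pi(b)$$

have expectation at most $1$.

Let $\hat b$ maximize $L_n$. The map $b\mapsto(\hat b+\bar b)/2$ sends $\mathcal S$ into itself and multiplies volume by $4^{-d}$. Concavity of $L_n$, followed by Jensen's inequality for $x^{-1/4}$, gives

$$V\ge4^{-d}e^{Z_n/4}\int e^{L_n(\bar b)/4+nh(b)}d\pi(b)\ge4^{-d}e^{Z_n/4}(V')^{-1/4}.$$

Hence $e^{Z_n/5}\le4^{4d/5}V^{4/5}(V')^{1/5}$, and Hölder's inequality gives $\mathbb Ee^{Z_n/5}\le4^{4d/5}$. This proves (2.5), and it also shows that $\mathbb EZ_n\le4d\log4$. Since $M_n\le e^{Z_n/2}\Lambda V$,

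$$\mathbb E\log M_n\le d\log16+\log\Lambda. \tag{2.8}$$

Now let $\lambda=n/(2\mathbb EN)$ and use the map $b\mapsto(1-\lambda)b_P+\lambda\bar b$, which multiplies volume by $(\lambda/2)^d$. Concavity and Jensen's inequality give

$$\log M_N\ge d\log(\lambda/2)+\log\Lambda+\int\big(\lambda L_N(\bar b)+nh(b)\big)\,d\pi(b).$$

By (2.7), $\mathbb EL_1(\bar b)\ge-2h(b)$. Wald's identity then shows that the last integrand has nonnegative expectation. Taking expectations and subtracting from (2.8) proves (2.6). ∎

## 3 Kelly-UCB++ algorithm for a bandit with many arms

### 3.1 Description of the Kelly-UCB++ algorithm

There are $K\ge2$ arms with unknown laws $P_1,\dots,P_K$ on $\mathcal X$. The $s$th pull of arm $i$ yields $X_{i,s}\sim P_i$, and all these vectors are independent. In round $t$ we choose an arm $I_t$ and a bet $b_t$, and then observe that arm's next outcome $X_t$. Our wealth becomes $W_t=W_{t-1}\,b_t\cdot X_t$.

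Let $N_i(t)$ count the pulls of arm $i$ through round $t$, and let $\hat P_{i,n}$ be the empirical law of its first $n$ outcomes. With $\log_+=\max(\log,0)$, define

$$U(P,\rho)=\max\{g(Q):\mathrm{KL}(P,Q)\le\rho\},\qquad\psi(x)=\log_+x+2\log(1+\log_+x).$$

The index $U$ is the KL upper confidence bound of Burnetas and Katehakis [1996] and Cappé et al. [2013], applied to $g$. The exploration rate follows Audibert and Bubeck [2009] and Ménard and Garivier [2017].

---

**Algorithm 1** Kelly-UCB++

Divide $W_0$ among the following accounts. Money never moves between them.

- The *reserve* receives the share $1/2$ and always holds cash.
- *Account $*$* receives the share $1/4$. It bets the $\mu_*$-universal portfolio computed from the past outcomes of the arm being pulled.
- For $j\ge0$, *account $j$* receives the share $w_j=\frac1{4(j+1)(j+2)}$. It holds cash during the first $2^j$ pulls of each arm. On later pulls it bets the $\mu$-universal portfolio computed from all past outcomes of that arm.

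**for** $t=1,2,\dots$ **do**

1. If $t\le K$, set $I_t=t$. Otherwise let $I_t$ be the first maximizer of
$$U_i(t)=U\Big(\hat P_{i,n},\ \frac1n\psi\Big(\frac t{Kn}\Big)\Big),\qquad n=N_i(t-1).$$
2. Let $b_t$ be the average of the accounts' bets on arm $I_t$, weighted by their current balances.
3. Observe $X_t$ and update the balances.

---

The choice of arms does not depend on the bets, and only $O(\log t)$ accounts have left cash by round $t$. Splitting wealth to combine guarantees is standard; see Agrawal and Ramdas [2026] for a recent single-arm example.

In the coin model, step 1 is the rule of Kelly-UCB with $\log t$ replaced by $\psi(t/(Kn))$. For general $\mathcal X$ we make no claim of computational efficiency.

There is also a *known-horizon version*. Let $m$ be the least nonnegative integer with $2^m\ge T/K$. For $0\le j\le m$, this version gives account $j$ the share $w_{m-j}$ instead of $w_j$.

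### 3.2 Analysis of the Kelly-UCB++ algorithm

Write $g_i=g(P_i)$, $g^*=\max_ig_i$, $\Delta_i=g^*-g_i$ and $G=Tg^*$. No round can have conditional expected log-return above $g^*$, and the Kelly bet on a best arm attains this value. The expected regret against the best strategy is therefore

$$\mathcal R_T=G-\mathbb E\log(W_T/W_0).$$

Define

$$\mathcal K(P,\gamma)=\inf\{\mathrm{KL}(P,Q):g(Q)\ge\gamma\},\qquad\mathcal K_i=\mathcal K(P_i,g^*).$$

By (2.3), $\mathcal K_i>0$ whenever $\Delta_i>0$. We set $1/\infty=0$.

**Theorem 3.1.** *Kelly-UCB++ always has $W_t\ge W_0/2$, and the following hold for all $P_1,\dots,P_K$.*

*(a) For every $T\ge1$,*

$$\mathcal R_T\le C\sqrt{\beta KG}+CKd\log\Big(1+\frac G{Kd}\Big)+2\log\log_2(8T). \tag{3.1}$$

*For the known-horizon version, the last term can be replaced by $\log2$.*

*(b) As $T\to\infty$,*

$$\limsup\frac{\mathcal R_T}{\log T}\le\sum_{i:\Delta_i=0}\frac{r(P_i)}2+\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_i}. \tag{3.2}$$

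In the coin model, $r(P_i)\le1$ and $\mathcal K_i=\mathrm{kl}_i$, so (b) contains (1.1). If also $|2p_i-1|\le\theta$ for all $i$, then $G\le T\theta^2$. Since $\log(1+x)\le\sqrt x$, part (a) gives

$$\mathcal R_T\le C\theta\sqrt{KT}+2\log\log_2(8T),$$

however close the arms are.

*Proof.* As in Ehlert [2017], we separate the cost of choosing arms from the cost of choosing bets:

$$\mathcal R_T=\underbrace{\sum_{i=1}^K\Delta_i\,\mathbb EN_i(T)}_{=:A_T}+\underbrace{\sum_{t=1}^T\mathbb E\log\frac{b_{P_{I_t}}\cdot X_t}{b_t\cdot X_t}}_{=:D_T}. \tag{3.3}$$

This identity holds for every strategy. Each logarithm in $D_T$ has nonnegative expectation given the past and the choices $I_t,b_t$. Lemma 3.1 below bounds $A_T$, so we concentrate on $D_T$.

The reserve ensures that $W_t\ge W_0/2$, so $\mathcal R_T\le G+\log2$. Since $x\le\log_2(1+x)$ on $[0,1]$, this proves both forms of (a) when $G\le Kd$.

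Suppose now that $G>Kd$. Let $j$ be the least nonnegative integer with $n:=2^j\ge d/g^*$. Because $d/g^*<T/K$, we have $j\le m\le1+\log_2T$. Write $N_i=N_i(T)$, and let $M_{i,s}$ be the quantity $M_s$ for arm $i$. By round $T$, account $j$ has multiplied its balance by

$$\prod_{i=1}^K\Big(\frac{M_{i,\max(N_i,n)}}{M_{i,n}}\prod_{n<s\le N_i}b_{P_i}\cdot X_{i,s}\Big).$$

Given the outcome sequences of the other arms, $N_i$ is a stopping time for the sequence of arm $i$. Wald's identity, (2.6) and Jensen's inequality give

$$\begin{aligned}
D_T&\le\log\frac1{w_j}+\sum_ig_i\,\mathbb E\min(N_i,n)+\sum_id\log\Big(64\Big(1+\frac{\mathbb EN_i}n\Big)\Big)\\
&\le\log\frac1{w_j}+g^*\min(Kn,T)+Kd\log\Big(64\Big(1+\frac G{Kd}\Big)\Big).
\end{aligned}$$

If $j\ge1$, then $n<2d/g^*$ and the middle term is at most $2Kd$. If $j=0$, it equals

$$g^*\min(K,T)\le g^*\sqrt{KT}\le\sqrt{\beta KG}. \tag{3.4}$$

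Also $\log(1/w_j)\le\log4+2\log\log_2(8T)$. Since $G>Kd$, all terms of order $Kd$ are absorbed by the second term of (3.1). Adding the bound on $A_T$ from Lemma 3.1 proves (3.1).

In the known-horizon version, $w_j$ is replaced by $w_{m-j}$. As $2^{m-j}\le2G/(Kd)$, we have $\log(1/w_{m-j})\le C\log(1+G/(Kd))$, which is absorbed as well.

For (b), use account $*$. By (2.4) and Jensen's inequality,

$$D_T\le\log4+K(d+2)\log2+\sum_i\frac{r(P_i)}2\log(1+\mathbb EN_i).$$

By Lemma 3.1, each inferior arm contributes $O(\log\log T)$ to this sum. For the best arms use $N_i\le T$. Adding the asymptotic bound on $A_T$ from the same lemma gives (3.2). ∎

**Lemma 3.1.** *Kelly-UCB++ satisfies $A_T\le C\sqrt{\beta KG}+CKd$. Moreover, $\limsup_T\mathbb EN_i(T)/\log T\le1/\mathcal K_i$ whenever $\Delta_i>0$.*

To prove this, we first show that an index seldom falls far below the true growth rate.

**Lemma 3.2.** *Let $\hat P_n$ be the empirical laws of an i.i.d. sample from $P$. For $a,\epsilon>0$, let $E(a,\epsilon)$ be the event that*

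$$\sqrt{U(\hat P_n,\psi(a/n)/n)}<\sqrt{g(P)}-\epsilon\quad\text{for some }n\ge1.$$

*Then $\mathbb P(E(a,\epsilon))\le C\beta/(a\epsilon^2)$ and $\sum_{t\ge1}\mathbb P(E(t/K,\epsilon))<\infty$.*

*Proof.* Write $g=g(P)$ and $\eta=\epsilon^2/\beta$. We may assume that $\epsilon<\sqrt g$.

*Step 1.* We show that for all real $x,y>0$,

$$\mathbb P\big(\exists n\ge y:\ \mathcal K(\hat P_n,g)\ge x\big)\le e^{1-xy}. \tag{3.5}$$

Let $\ell(X)=\log(b_P\cdot X)$, and let $x_0$ maximize $\ell$ over $\mathcal X$. If $\ell(x_0)=g$, then $\ell(X)=g$ almost surely and $\mathcal K(\hat P_n,g)=0$. Otherwise define

$$Y_s=\frac{\ell(x_0)-\ell(X_s)}{\ell(x_0)-g},\qquad\kappa_n=\max_{0\le\lambda\le1}\frac1n\sum_{s\le n}\log(1-\lambda+\lambda Y_s)\ge0.$$

The $Y_s$ are independent and nonnegative, with mean $1$.

We claim that $\mathcal K(\hat P_n,g)\le\kappa_n$. This is one half of the duality of Honda and Takemura [2015]. If $\sum_sY_s\le n$, then $g(\hat P_n)\ge g$ and the claim is trivial. Otherwise the maximizing $\lambda$ is positive. Put $q_s=1/(n(1-\lambda+\lambda Y_s))$, so that

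$$(1-\lambda)\sum_sq_s+\lambda\sum_sq_sY_s=1.$$

Optimality gives $\sum q_sY_s\ge\sum q_s$, with equality if $\lambda<1$. Hence $\sum q_s\le1=\sum q_sY_s$. The law $Q=\sum q_s\delta_{X_s}+(1-\sum q_s)\delta_{x_0}$ has $\mathbb E_Q\ell=g$ and $\mathrm{KL}(\hat P_n,Q)\le\kappa_n$, which proves the claim.

Ming et al. [2026, Theorem 3.3] proved that independent nonnegative variables with means at most $1$ satisfy

$$\mathbb P\Big(\max_{0\le\lambda\le1}\prod_{s\le n}(1-\lambda+\lambda Y_s)\ge z\Big)\le\frac1z\quad\text{for all }z>0.$$

Thus $\mathbb P(n\kappa_n\ge u)\le e^{-u}$ for every real $u$.

Restricting to $\lambda<1$ expresses $\kappa_n$ as a supremum of sample means of integrable variables. It is therefore a reverse submartingale for the exchangeable filtration, as in Manole and Ramdas [2023]. Let $N=\lceil y\rceil$, and apply Doob's inequality to $(N\kappa_n-Nx+1)_+$ for $n\ge N$. This gives

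$$\mathbb P(\exists n\ge N:\kappa_n\ge x)\le\mathbb E(N\kappa_N-Nx+1)_+\le\int_{Nx-1}^\infty e^{-u}du\le e^{1-xy},$$

which proves (3.5).

*Step 2.* Let $\gamma=(\sqrt g-\epsilon)^2$ and suppose that $U(\hat P_n,\rho)<\gamma$. In particular $g(\hat P_n)<\gamma$. Given $Q$ with $g(Q)\ge g$, continuity provides $s\in(0,1)$ such that $Q_s=(1-s)\hat P_n+sQ$ has growth rate $\gamma$.

Then $\mathrm{KL}(\hat P_n,Q_s)>\rho$, and $\mathrm{KL}(Q_s,Q)\ge\eta$ by (2.3). By convexity these two divergences are at most $s\,\mathrm{KL}(\hat P_n,Q)$ and $(1-s)\mathrm{KL}(\hat P_n,Q)$, respectively. Adding them gives $\mathrm{KL}(\hat P_n,Q)\ge\rho+\eta$. So on $E(a,\epsilon)$, some $n$ satisfies

$$\mathcal K(\hat P_n,g)\ge\psi(a/n)/n+\eta. \tag{3.6}$$

*Step 3.* The function $e^{-\psi}$ is nonincreasing and has integral $2$ over $(0,\infty)$. A union bound and (3.5) give

$$\sum_t\mathbb P(E(t/K,\epsilon))\le\sum_ne^{1-n\eta}\sum_te^{-\psi(t/(Kn))}\le\sum_n2Kn\,e^{1-n\eta}<\infty.$$

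For the remaining assertion, put $y_k=ae^{-\sqrt k}$ and $\psi_k=\psi(a/y_k)\le3\sqrt k$ for $k\ge0$. From $\sqrt{k+1}-\sqrt k=1/(\sqrt{k+1}+\sqrt k)$ we obtain

$$y_{k+1}\ge\frac{y_k}e,\qquad\psi_k\frac{y_{k+1}}{y_k}\ge\psi_k-\frac32,\qquad y_k-y_{k+1}\ge\frac{y_k}{4(1+\sqrt k)}.$$

By (3.5), the probability that (3.6) holds for some $n\in[y_{k+1},y_k]$ is at most

$$e^{1-y_{k+1}(\psi_k/y_k+\eta)}\le\frac{e^{5/2}\,y_k\,e^{-\eta y_k/e}}{a(1+\sqrt k)^2}\le\frac{4e^{5/2}}a\int_{y_{k+1}}^{y_k}e^{-\eta y/e}\,dy.$$

These bounds sum to at most $4e^{7/2}/(a\eta)$. The values $n\ge a$ contribute at most $e^{1-a\eta}\le1/(a\eta)$. ∎

*Proof of Lemma 3.1.* We may assume that $g^*>0$. Fix a best arm $i^*$, and put

$$\delta_i=\sqrt{g^*}-\sqrt{g_i},\qquad\xi_t=\big(\sqrt{g^*}-\sqrt{U_{i^*}(t)}\big)_+\quad(t>K).$$

Then $\sqrt{g^*}\,\delta_i\le\Delta_i\le2\sqrt{g^*}\,\delta_i$. Integrating the tail bound of Lemma 3.2 gives $\mathbb E\xi_t\le C\sqrt{\beta K/t}$.

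Three kinds of rounds each contribute at most $C\sqrt{\beta KG}$ to $A_T$:

- the first $K$ rounds, by (3.4);
- rounds with $\delta_{I_t}\le\sqrt{\beta K/T}$, since there are at most $T$ of them;
- rounds $t>K$ with $\delta_{I_t}\le4\xi_t$, which contribute at most $8\sqrt{g^*}\sum_{K<t\le T}\mathbb E\xi_t$.

In any other round, let $i=I_t$ and $n=N_i(t-1)$. By (2.3) and the choice of $I_t$,

$$\sqrt{g(\hat P_{i,n})}+\sqrt{\beta\psi(T/(Kn))/n}\ge\sqrt{U_i(t)}\ge\sqrt{g_i}+\tfrac34\delta_i.$$

So either the second square root is at least $\delta_i/4$, or the first is at least $\sqrt{g_i}+\delta_i/2$. Each pair $(i,n)$ occurs at most once, so it suffices to count the values of $n$ in each case.

In the first case, $\psi(x)\le2x$ gives $n\le6\sqrt{\beta T/K}/\delta_i$. These pulls cost at most $12\sqrt{\beta G/K}$ per arm.

In the second case, $g(\hat P_{i,n})-g_i\ge\sqrt{g_i}\,\delta_i+\delta_i^2/4\ge\Delta_i/4$. With $Z_n$ computed for arm $i$,

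$$n\big(g(\hat P_{i,n})-g_i\big)=Z_n+\sum_{s\le n}\big(\log(b_{P_i}\cdot X_{i,s})-g_i\big).$$

One of the two terms on the right is therefore at least $n\Delta_i/8$. For $Z_n$, the probabilities of this event sum over $n$ to at most $88d/\Delta_i$, by (2.5).

The log-returns in the other term are at most $\beta$ and have second moment at most $\beta g^*$, by (2.2). The one-sided Bernstein inequality [Boucheron et al., 2013, Chapter 2] bounds the corresponding probability by

$$\exp\Big(-\frac{n(\Delta_i/8)^2}{2(\beta g^*+\beta\Delta_i/24)}\Big)\le\exp\Big(-\frac{n\Delta_i^2}{134\beta g^*}\Big).$$

Sum over $n$ and multiply by $\Delta_i$. Since $\delta_i>\sqrt{\beta K/T}$, the second case costs at most

$$88d+134\beta g^*/\Delta_i\le88d+134\sqrt{\beta G/K}$$

per arm. Summing over the arms proves the bound on $A_T$.

For the asymptotic statement, fix an inferior arm $i$ and $0<\kappa<\mathcal K_i$. There exist $\gamma\in(0,g^*)$ and a neighborhood $\mathcal O$ of $P_i$ such that $U(P,\kappa)<\gamma$ on $\mathcal O$. If not, compactness would give $P^k\to P_i$ and $Q^k\to Q$ with $\mathrm{KL}(P^k,Q^k)\le\kappa$ and $g(Q)\ge g^*$. Joint lower semicontinuity of KL would then force $\mathcal K_i\le\kappa$.

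A pull of arm $i$ in a round $K<t\le T$, with $n=N_i(t-1)$, thus requires

$$U_{i^*}(t)<\gamma,\qquad\text{or}\qquad\hat P_{i,n}\notin\mathcal O,\qquad\text{or}\qquad n<\psi(T)/\kappa.$$

The probabilities of the first event are summable in $t$ by Lemma 3.2. Those of the second are summable in $n$ by Hoeffding's inequality, because $\mathcal O$ contains a neighborhood defined by finitely many bounded test functions. Hence $\mathbb EN_i(T)\le\psi(T)/\kappa+O(1)$. Divide by $\log T$, let $T\to\infty$, and then let $\kappa\uparrow\mathcal K_i$. ∎

### 3.3 Lower bounds for the regret

In this section strategies may be randomized. We will use the following inequality: if $V\ge0$ and $\mathbb EV\le1$, then for every event $F$,

$$\mathbb E[-\log V]\ge\mathbb P(F)\log\frac1{\mathbb E[V\mathbf 1_F]}-\log2. \tag{3.7}$$

It follows by applying Jensen's inequality separately on $F$ and on its complement.

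We begin with the first and last terms of (3.1). Part (a) below adapts the argument of Auer et al. [2002]. Part (b) is a betting counterpart of the iterated-logarithm bound of Farrell [1964].

**Theorem 3.2.** *(a) Consider either the coin model, where $B=2$, or the model $\mathcal X=\{(1,0),(1,1),(1,B)\}$ with $B\ge2$. For every $T\ge1$, every $\gamma\in(0,\log B]$ and every strategy, some problem with $g^*\le\gamma$ has*

$$\mathcal R_T\ge c\min\{T\gamma,\sqrt{\beta KT\gamma}\}.$$

*(b) In the coin model, fix a strategy that does not depend on the horizon. Along some sequence of horizons $T\to\infty$, there are problems with $G\le(\log\log T)^{3/2}$ and $\mathcal R_T\ge(1-o(1))\log\log T$.*

Holding cash has regret at most $T\gamma$. Together with the known-horizon form of Theorem 3.1, this shows that (a) gives the exact order of the minimax regret, uniformly in $K,T,\gamma$ and $B$.

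In (b), the first two terms of (3.1) are $o(\log\log T)$ for fixed $K$. So the last term is necessary, up to its factor $2$.

*Proof.* (a) Suppose that $g(P)<g(Q)\le\gamma$ and $\mathrm{KL}(P,Q)\le K/(8T)$. When all arms have law $P$, some arm has $\mathbb EN_i(T)\le T/K\le T/2$. Change its law to $Q$. By the chain rule, the divergence between the two laws of the history is at most $1/8$. By Pinsker's inequality, the new value of $\mathbb EN_i(T)$ is at most $3T/4$. The new problem therefore has

$$\mathcal R_T\ge T\big(g(Q)-g(P)\big)/4.$$

It remains to choose $P$ and $Q$. We use the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

A coin with $p=(1+\theta)/2$ and $\theta\ge0$ has growth rate at most $\theta^2$, and the derivative of this rate in $\theta$ is at least $\theta$. Take the edges $\theta=\sqrt\gamma/2$ and $\theta+\epsilon$, where $\epsilon=\frac1{10}\min\{\sqrt\gamma,\sqrt{K/T}\}$. The divergence is at most $2\epsilon^2$ and the gap is at least $\epsilon\sqrt\gamma/2$, as required.

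In the second model, put $\rho=\gamma/\log B$. Give the points $(1,B),(1,0),(1,1)$ the masses $\rho q,\rho(1-q),1-\rho$. For $q\ge3/4$ the growth rate is $\rho\,\mathrm{kl}(q,1/B)\le\gamma$, and its derivative in $q$ is

$$\rho\log\frac{q(B-1)}{1-q}\ge\rho\log B=\gamma.$$

Take $q=3/4$ and $q=3/4+\epsilon$, where $\epsilon=\frac1{10}\min\{1,\sqrt{K/(\rho T)}\}$. The divergence is at most $8\rho\epsilon^2\le K/(8T)$ and the gap is at least $\gamma\epsilon$. Since $\beta\le4\log B$, the claim follows.

(b) Let $m$ be large and $a=(\log m)^{3/2}$. For $m<k\le2m$, put $T_k=16^k$, and let $\mathbb P_k$ give every arm the edge $\sqrt a\,4^{-k}$. Let $Y_k$ be the number of wins minus losses of the pulled coins through round $T_k$, divided by $4^k$. Under $\mathbb P_k$, the mean of $Y_k$ is $\sqrt a$, while the mean of $Y_j$ is at most $\sqrt a/4$ for $j<k$.

Let $F_k$ be the event that $k$ is the first index above $m$ with $Y_k\ge\sqrt a/2$. These events are disjoint, and Hoeffding's inequality gives $\mathbb P_k(F_k)\ge1-me^{-a/32}\to1$.

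Under the law $\mathbb P_0$ of fair coins, $W_t/W_0$ is a nonnegative martingale. Hence $\sum_k\mathbb E_0[\mathbf 1_{F_k}W_{T_k}/W_0]\le1$, and for some $k$ the summand is at most $1/m$.

For this $k$, the Kelly bettor's wealth ratio is the likelihood ratio $d\mathbb P_k/d\mathbb P_0$. Apply (3.7) under $\mathbb P_k$, with $V$ equal to our wealth divided by the Kelly bettor's at time $T_k$. This gives $\mathcal R_{T_k}\ge(1-o(1))\log m$. Finally, $G\le a$ and $\log m\le\log\log T_k\le\log m+O(1)$. ∎

We now turn to (3.2). Call a horizon-independent strategy *consistent* if $\mathcal R_T=o(T^\alpha)$ for every problem and every $\alpha>0$.

A strategy can avoid the cost of learning one particular Kelly bet by devoting an account to it. So a lower bound that includes this cost must allow exceptional problems, as in Rissanen [1984].

To make this precise, fix any law $P$, and let $\mathcal S_P$ be the set of bets with the same support as $b_P$. It has dimension $r(P)$. For $b\in\mathcal S_P$, define

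$$P^b(dx)=\frac{b\cdot x}{b_P\cdot x}\,P(dx).$$

By (2.1), $P^b$ is a probability law and $\mathbb E_{P^b}[b'\cdot X/b\cdot X]\le1$ for every $b'\in\mathcal S$. By Jensen's inequality, $b$ is a Kelly bet for $P^b$, so $r(P^b)\le r(P)$. The family contains $P$ itself. In the coin model with $0<p<1$, it consists of all nondegenerate coins.

**Theorem 3.3.** *Fix a consistent strategy and any laws $P,P_2,\dots,P_K$. For Lebesgue-almost every $b\in\mathcal S_P$ such that arm $1$ is the unique best arm of $(P^b,P_2,\dots,P_K)$, this problem satisfies*

$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\frac{r(P)}2+\sum_{i\ge2}\frac{\Delta_i}{\mathcal K_i}.$$

*When $r(P)=0$, there is no exceptional set.*

Thus Kelly-UCB++ attains the optimal constant almost everywhere along each such family. In particular, no consistent strategy improves on (1.1) on a set of $(p_1,\dots,p_K)$ of positive measure.

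*Proof.* We bound the two parts of (3.3) separately.

For $A_T$ we follow Lai and Robbins [1985] and Burnetas and Katehakis [1996]. Let $i$ be inferior, and let $Q$ satisfy $g(Q)\ge g^*$ and $\mathrm{KL}(P_i,Q)<\infty$. Some $x\in\mathcal X$ has $\log(b_Q\cdot x)>g^*$. Otherwise $\log(b_Q\cdot X)=g^*$ would hold $Q$-almost surely, hence $P_i$-almost surely, contradicting $g_i<g^*$. So $Q'=(1-\epsilon)Q+\epsilon\delta_x$ satisfies

$$g(Q')>g^*,\qquad\mathrm{KL}(P_i,Q')\le\mathrm{KL}(P_i,Q)-\log(1-\epsilon).$$

By consistency, the event $\{N_i(T)\le T/2\}$ has probability tending to $1$. Its probability is at most $T^{-1+o(1)}$ once $P_i$ is replaced by $Q'$. The chain rule and (3.7), applied to the likelihood ratio, give

$$\mathbb EN_i(T)\,\mathrm{KL}(P_i,Q')\ge(1-o(1))\log T.$$

Letting $\epsilon\downarrow0$ and optimizing over $Q$ yields $\liminf A_T/\log T\ge\sum_{i\ge2}\Delta_i/\mathcal K_i$.

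For $D_T$, we may assume that $r=r(P)\ge1$, since $D_T\ge0$. Let $J$ be the support of $b_P$, and regard elements of $\mathcal S_P$ as vectors in $\mathbb R^J$. The matrix

$$\Sigma=\mathbb E_P\big[X_JX_J^\top/(b_P\cdot X)\big]$$

has finite entries and is invertible. Indeed, if $v\ne0$ and $v\cdot X_J=0$ almost surely, then (2.1) gives $\sum_jv_j=0$. Moving $b_P$ along $v$ would then produce a Kelly bet with smaller support.

Let $\mathbb P_b$ be the law of the history when arm $1$ has law $P^b$. Since $\mathbb E_{P^b}X_J=\Sigma b$, we estimate $b$ by $\hat b=\Sigma^{-1}\bar X_J$, where $\bar X$ averages the first $\lceil T/2\rceil$ outcomes of arm $1$. Fix a small $\epsilon>0$ and put

$$F_{b,T}=\{N_1(T)\ge T/2,\ |\hat b-b|\le T^{-1/2+\epsilon}\}.$$

If arm $1$ is uniquely best, consistency and Chebyshev's inequality give $\mathbb P_b(F_{b,T})\to1$.

Let $V_b=\prod_{t\le T:\,I_t=1}(b_t\cdot X_t)/(b\cdot X_t)$. Then $\mathbb E_bV_b\le1$ and $D_T\ge\mathbb E_b[-\log V_b]$. By the definition of $P^b$, the measure $\mathbb M_T(F)=\mathbb E_b[V_b\mathbf 1_F]$ on histories of length $T$ does not depend on $b$. Fubini's theorem therefore gives

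$$\int_{\mathcal S_P}\mathbb M_T(F_{b,T})\,db=O\big(T^{-r/2+r\epsilon}\big).$$

By Markov's inequality and the Borel–Cantelli lemma, almost every $b$ satisfies $\mathbb M_T(F_{b,T})\le T^{-r/2+(r+1)\epsilon}$ for all large powers of two $T$. For such $b$, (3.7) gives

$$\liminf\frac{D_T}{\log T}\ge\frac r2-(r+1)\epsilon$$

along powers of two. Since $D_T$ is nondecreasing, the same holds along all $T$. Let $\epsilon\downarrow0$ through a sequence and add the bound on $A_T$. ∎

We have not determined whether the dependence on $d$ in the middle term of (3.1) is optimal. Nor do we claim that (3.2) is optimal when several arms tie for the best growth rate.
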